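# On the Number of Links a Random Network Can Keep under a Local Pooling Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Pooling (LoP) factor of a network is the fraction of its stability region that Greedy Maximal Scheduling is guaranteed to achieve. We ask how many links of an $n$-node random network can be kept if, under primary interference, the retained topology must have LoP factor at least a fixed value $s$. We treat Erdős–Rényi (ER) and random geometric (RG) graphs whose mean degree is of order $D\to\infty$. With high probability, the answer is of order $n$ for $s>2/3$ and of order $n\ln\ln D$ for $1/2<s\le 2/3$. In the second range, the two models depend very differently on $\kappa=1/(2s-1)$. In ER graphs with $D\le n^{1/2-\varepsilon}$, the answer is $\kappa^2 n\ln\ln D$ up to absolute constant factors. In RG graphs, the coefficient of $n\ln\ln D$ grows exponentially in $\kappa$. In particular, the densest $n$-node graphs with LoP factor at least $2/3$ have $\Theta(n\ln\ln n)$ edges, while any larger factor permits at most $6n$.

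## I. Introduction

Greedy Maximal Scheduling (GMS) serves the links of a wireless network in order of backlog, skipping any link that conflicts with one already chosen. It is cheaper than the throughput-optimal policy of Tassiulas and Ephremides [1], but it may stabilize only part of the stability region. Under primary interference that part is always at least one half [2], and the topology determines how much more is achieved. A designer can therefore improve the guarantee by switching links off. This paper determines how many links can stay on.

### A. Related Work

Dimakis and Walrand [3] introduced Local Pooling as a sufficient condition for the optimality of GMS. Joo, Lin and Shroff [4] extended it to the LoP factor $\sigma$, and identified $\sigma$ with the worst-case efficiency of GMS. Brzezinski, Zussman and Modiano [5] proposed splitting a network into forests, on which $\sigma=1$.

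Birand *et al.* [6] characterized the graphs with $\sigma=1$ and showed that they have at most $2n$ edges. They also proved $\sigma\ge2/3$ for bipartite graphs with at most seven nodes on one side, which gives examples with $7n-O(1)$ edges. Wildman and Weber [7] found thresholds for the $2n$-edge condition in ER and RG graphs. They also showed that $1/2\le\sigma\le2/3$ with high probability once these graphs are moderately dense.

Our methods come from the Erdős–Sauer problem on regular subgraphs. Pyber, Rödl and Szemerédi [8] constructed graphs with $\Omega(n\ln\ln n)$ edges and no regular subgraph of degree three or more. Janzer and Sudakov [9] proved the matching upper bound. Chakraborti *et al.* [10] determined its dependence on the degree. Alon *et al.* [11] used irregular graphs of this kind for a different interference problem, concerning induced matchings.

### B. Motivation & Contributions

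The $2n$-edge condition applies only to $\sigma=1$, whereas the dense random networks of [7] lie in $[1/2,2/3]$. We know of no earlier edge bound for factors in that interval, and of no earlier family with unbounded average degree and $\sigma$ bounded away from $1/2$. We provide both.

Section II defines the problem and gives edge bounds for arbitrary graphs (Proposition 1, Theorem 1). Section III treats ER graphs (Theorem 2). It shows that superlinearly many links can be kept even at $s=2/3$. For mean degree at most $n^{1/2-\varepsilon}$, it also determines the dependence on $s$ up to an absolute constant. Section IV treats RG graphs (Theorem 3) and complete graphs (Corollary 1), where this dependence is exponential. Section V concludes. The longer proofs are in the Appendix.

## II. Model & Definitions

The ER graph $G_{n,p}$ contains each edge independently with probability $p$, and we set $D=np$. The RG graph $G_{n,r}$ has $n$ independent uniform nodes in the unit square, adjacent when their distance is less than $r\le2$, and we set $D=nr^2$.

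Throughout, $D\to\infty$, at any rate, while the target $s$ is fixed. We write a.a.s. for "with probability tending to one", $e(H)$ for the number of edges of $H$, and
$$\kappa=\frac1{2s-1}.$$
Thus $1/2<s\le2/3$ corresponds to $\kappa\ge3$. The letters $c$ and $C$ denote positive absolute constants. In particular, they do not depend on $s$.

### A. The LoP Factor

Under primary interference, the feasible schedules are the matchings.

**Definition 1 (LoP Factor [4]).** $\sigma(G)$ is the least $s$ for which there are a nonempty edge set $L$ of $G$ and convex combinations $\mu,\nu$ of maximal matchings of $L$ with $s\mu\ge\nu$ coordinatewise. For edgeless $G$, set $\sigma(G)=1$.

Deleting edges cannot decrease $\sigma$.

**Definition 2 (Link Budget).** $\mathrm{ex}(G,s)=\max\{e(H):H\subseteq G,\ \sigma(H)\ge s\}$.

For $s\le1/2$, every link can be kept.

**Definition 3 (Witness).** An *$s$-witness* in $G$ is a nonempty subgraph $L$ without isolated nodes, together with a random maximal matching of $L$ that covers each node with probability at most $s$. We write $\nu(uv)$ for the probability that the edge $uv$ is used. The *load* $\rho_u=\sum_v\nu(uv)$ is the probability that $u$ is covered.

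**Lemma 1 (Properties of Witnesses).**

(a) If $G$ has an edge and $\sigma(G)\le s$, then $G$ has an $s$-witness.

(b) If $G$ has a bipartite $s$-witness, then $\sigma(G)\le s$.

(c) Every edge $uv$ of an $s$-witness satisfies
$$\nu(uv)\le\mathbb P(u\text{ and }v\text{ are covered})=\rho_u+\rho_v-1\le 2s-1.\tag{1}$$
If $s\le2/3$, all loads lie in $[1/3,2/3]$. If the witness is also bipartite, neither side has more than twice as many nodes as the other.

*Proof.* For (a), sum $\nu\le s\mu$ over the edges at a node. For (b), $\nu/s$ is a fractional matching of a bipartite graph, and hence a convex combination of matchings. Extending each to a maximal matching gives $\mu\ge\nu/s$.

For (c), a maximal matching covers at least one end of every edge. This gives (1), and hence $\rho_u\ge1-s$. The last claim holds because the two sides carry equal total load. ∎

### B. Edge Bounds

**Proposition 1 (Edge Bound above $2/3$).** An $n$-node graph with $\sigma>2/3$ has at most $6n$ edges.

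*Proof.* A graph with more edges has a subgraph of minimum degree at least $7$. Minimum degree $k+1$ forces cycles of all even lengths modulo $k$ [12, Thm. 1.7], so some cycle has length divisible by $6$. Such a cycle has $\sigma=2/3$ [6], [7]. ∎

**Theorem 1 (Edge Bounds at and below $2/3$).** Let $1/2<s\le2/3$ and $K\ge1$, and let $\Delta$ be sufficiently large in terms of $s$ and $K$. Suppose that $H$ has $n$ nodes, maximum degree at most $\Delta$, and $\sigma(H)\ge s$. Then:

(a) $e(H)\le2^{C\kappa}\,n\ln\ln\Delta$.

(b) If any two nodes have at most $K$ common neighbors, then $e(H)\le C\kappa^2\,n\ln\ln\Delta$.

*Proof.* See Appendix B. ∎

## III. ER Graphs

In this section we construct dense subgraphs of $G_{n,p}$ with a prescribed LoP factor and compare them with Theorem 1. By Lemma 1(c), a bipartite witness has sides of comparable size. We therefore look for a subgraph whose density comes only from very unbalanced pieces.

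### A. Layered Subgraphs

The next lemma places the construction of [8] inside $G_{n,p}$. As in the modifications of [10], the parameters are tuned to the degree that must be excluded.

**Lemma 2 (Layered Subgraph of $G_{n,p}$).** Fix an integer $q\ge1$ and reals $\theta>1$ and $\Lambda\ge1$. Put $\gamma=(\theta+1)/(\theta-1)$. Then a.a.s. $G_{n,p}$ has a bipartite subgraph $H$, with sides $A$ and $B$, such that $|A|=\lfloor n/2\rfloor$, $|B|=o(n)$, and
$$e(H)\ge\frac{q\,n\ln\ln D}{5\ln\gamma}.$$
Moreover, for every $m\ge1$ there is a partition $B=B^-\cup B^0\cup B^+$ such that:

- (L1) $|B^+|\le m/\Lambda$;
- (L2) each node of $A$ has at most $q$ neighbors in $B^0$;
- (L3) each $X\subseteq A\cup B^-$ with $|X|\le3m$ spans at most $\theta|X|$ edges of $H$.

*Proof.* See Appendix C. ∎

**Proposition 2 (Superlinear Subgraphs at $2/3$).** A.a.s. $\mathrm{ex}(G_{n,p},2/3)\ge\frac1{27}\,n\ln\ln D$.

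*Proof.* See Appendix D. ∎

The absence of regular subgraphs is not what we use here. Near $2/3$, the loads in a witness may differ by a factor of two and some edges may have negligible weight, so the proof compares loads with degrees directly.

**Proposition 3 (Quadratic Lower Bound).** For $1/2<s\le2/3$, a.a.s. $\mathrm{ex}(G_{n,p},s)\ge c\kappa^2n\ln\ln D$.

*Proof.* See Appendix E. ∎

### B. The Link Budget

**Theorem 2 (Link Budget in $G_{n,p}$).** Let $D=np\to\infty$ and fix $s$. The following hold a.a.s.

(a) If $2/3<s\le1$, then $(1-o(1))n\le\mathrm{ex}(G_{n,p},s)\le6n$. If also $D=n^{o(1)}$, then $\mathrm{ex}(G_{n,p},s)=(1+o(1))n$.

(b) If $1/2<s\le2/3$, then
$$c\kappa^2\,n\ln\ln D\le\mathrm{ex}(G_{n,p},s)\le2^{C\kappa}\,n\ln\ln D.$$

(c) If $1/2<s\le2/3$ and $D\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then
$$c\kappa^2\,n\ln\ln D\le\mathrm{ex}(G_{n,p},s)\le C\kappa^2\,n\ln\ln D.$$

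*Proof.* See Appendix F. ∎

For example, take the connectivity threshold $D\sim\ln n$. For a fixed target above $2/3$, a spanning forest is asymptotically optimal. At the target $2/3$, the budget jumps to order $n\ln\ln\ln n$.

## IV. RG Graphs

RG graphs contain large cliques, so many nodes can be given identical neighborhoods. We show that replacing each node of $B$ by $t$ such copies multiplies the number of links by $t$ but costs only $O(\ln t)$ in $\kappa$.

### A. Replicated Nodes

For a node set $X$ in a witness, let $\nu(X)$ be the total weight of the edges inside $X$.

**Lemma 3 (Weight of Small Sets).** In a bipartite $s$-witness, every nonempty node set $X$ satisfies
$$\nu(X)\le\frac{|X|\log_2|X|}{2\kappa}.$$

*Proof.* See Appendix G. ∎

**Proposition 4 (Exponential Lower Bound in Cliques).** Let $1/2<s\le2/3$. For $N$ sufficiently large in terms of $s$,
$$\mathrm{ex}(K_N,s)\ge c\,2^{\kappa/100}N\ln\ln N.$$

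*Proof.* See Appendix H. ∎

### B. The Link Budget

**Theorem 3 (Link Budget in $G_{n,r}$).** Let $r\le2$ and $D=nr^2\to\infty$, and fix $s$. The following hold a.a.s.

(a) If $2/3<s\le1$, then $(1-o(1))n\le\mathrm{ex}(G_{n,r},s)\le6n$.

(b) If $1/2<s\le2/3$, then
$$c\,2^{\kappa/100}\,n\ln\ln D\le\mathrm{ex}(G_{n,r},s)\le2^{C\kappa}\,n\ln\ln D.$$

*Proof.* See Appendix I. ∎

Taking $r=2$ gives the complete graph, and hence an analogue of the $2n$-edge condition for every factor above $1/2$.

**Corollary 1 (Densest Graphs with a Given LoP Factor).** For fixed $s$, the maximum number of edges in an $n$-node graph with $\sigma\ge s$ is $\Theta(n)$ if $2/3<s\le1$, and $\Theta_s(n\ln\ln n)$ if $1/2<s\le2/3$.

**Remark 1.** Since $G_{n,1}=K_n$, Proposition 4 shows that Theorem 2(c) needs some upper bound on $D$. It also shows that Theorem 1(b) fails without its condition on common neighbors.

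## V. Conclusion

For every fixed target, we determined the order of the number of links that an ER or RG network of growing mean degree can keep. The order changes at $2/3$, and the value $2/3$ itself belongs to the superlinear regime. As the target approaches $1/2$, the coefficient grows quadratically in $\kappa$ for ER graphs with $D\le n^{1/2-\varepsilon}$, and exponentially for RG graphs.

The results are asymptotic, and the constants have not been optimized. The guarantee refers to the stability region of the retained topology, which we do not require to be connected. We have not determined the exact exponential rate in Theorem 3(b), or the dependence on $\kappa$ in ER graphs denser than those of Theorem 2(c).

## Appendix

### A. Ancillary Results

We use the Chernoff and McDiarmid inequalities, the symmetric Lovász Local Lemma, and the following four results.

**(T1)** [9, Thm. 1.2] For each $g$ there is $C_g$ such that, for large $\Delta$, every graph with maximum degree at most $\Delta$ and average degree at least $C_g\ln\ln\Delta$ has a $g$-regular subgraph.

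**(T2)** [10, Thm. 1.13] There is $c_0\in(0,1)$ such that every graph with average degree $x$ and maximum degree at most $3x$ has a $g$-regular subgraph for every $g\le c_0x$.

**(T3)** [13] Weights in $[0,1]$ on the edges of a $k$-uniform multi-hypergraph can be rounded to $\{0,1\}$ so that each weighted degree changes by at most $k$.

**(T4)** [14, Thm. 2.8, with $\beta=1/4$] For each $k\ge2$ there is $\delta>0$ such that the following holds for large $\Gamma$. Let a $k$-uniform multi-hypergraph on $U\sqcup R$, with codegrees at most $\Gamma^{3/4}$, be the edge-disjoint union of $\mathcal H^1$ and $\mathcal H^2$. Suppose that:

- the edges of $\mathcal H^1$ lie in $U$, and each edge of $\mathcal H^2$ has exactly one node in $U$;
- nodes of $U$ have $\mathcal H^1$-degree in $[\Gamma-\Gamma^{3/4},\Gamma]$ and $\mathcal H^2$-degree at least $\Gamma^{1-\delta}$;
- nodes of $R$ have $\mathcal H^2$-degree at most $\Gamma$.

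Then the hypergraph has a matching that covers $U$.

Our witnesses are modeled on the middle levels graph. Its first cases are the hexagon and the Desargues graph, which appear as examples in [6]. Fix $d\ge3$ and put
$$s_d=\frac{d+1}{2d-1}.$$

**Lemma 4 (Approximate Middle Levels Structure).** Let $L$ be a nonempty bipartite graph with edge weights $y\ge0$. Suppose that each node $u$ has a $d$-set $S_u\subseteq[2d-1]$, and that for each edge $uv$ the set $S_u\cap S_v$ has exactly one element, called the *color* of $uv$. For $i\in S_u$, let $z_i(u)$ be $1$ minus the weight of the color-$i$ edges at $u$. If all $z_i(u)\ge0$, and $\sum_{i\in S_u}z_i(u)\le1/2$ for all $u$, then $\sigma(L)\le s_d$.

*Proof.* Let $C_i=\{u:i\in S_u\}$. Every edge $uv$ has $S_u\cup S_v=[2d-1]$. Hence color-$i$ edges have both ends in $C_i$, and all other edges have exactly one.

For $u\in C_i$, let $Y_i(u)\ge d-3/2$ be the weight of the edges at $u$ with color other than $i$. Define $x^i=y$ on color-$i$ edges. On any other edge $uv$, with $u\in C_i$, define
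$$x^i(uv)=y(uv)\,z_i(u)/Y_i(u).$$
Each node of $C_i$ then has $x^i$-weight exactly $1$. The $y$-weight at any node $v$ is at most $d$, so
$$\sum_{i\notin S_v}\sum_u x^i(uv)\le\frac{d/2}{d-3/2}\le1.\tag{2}$$

Thus $x^i$ is a fractional matching, and hence the mean of a random matching. That matching always covers the vertex cover $C_i$, so it is maximal. Now choose $i$ uniformly. By (2), every node is covered with probability at most $(d+1)/(2d-1)$. Apply Lemma 1(b). ∎

In the next two proofs, a *label* is a pair $(S,j)$, where $S$ is a $d$-subset of $[2d-1]$ and $j\in\{0,1\}$. There are $h=\binom{2d}{d}\le4^d$ labels. Write $\alpha\sim\beta$ if the sets of $\alpha$ and $\beta$ share exactly one element. Each label is related to $2d$ labels, two for each of its colors.

**Lemma 5 (Regular Graphs).** Every $2^{10d}$-regular graph has $\sigma\le s_d$.

*Proof.* Label the nodes independently and uniformly. Put $\lambda=2^{10d}/h\ge2^{8d}$ and $\eta=1/(4d)$. Call a node *bad* if, for some label, its number of neighbors with that label lies outside $[(1-\eta)\lambda,(1+\eta)\lambda]$. This event has probability at most $2h\exp(-2^{8d}/(48d^2))$, and it shares variables with at most $2^{20d}$ others. By the Local Lemma, some labeling has no bad node.

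Keep the edges whose ends have related labels with different second coordinates. They form a bipartite graph. With $y\equiv1/((1+\eta)\lambda)$, every $z_i(u)$ lies in $[0,2\eta]$, so Lemma 4 applies. ∎

A *$(k,Q)$-graph* is a bipartite graph with nonempty sides $A$ and $B$, in which all degrees in $A$ equal $k$ and all degrees in $B$ lie in $[Q-k,Q+k]$. When common neighborhoods are small, degree $2d$ on one side can replace the exponential degree in Lemma 5.

**Lemma 6 (Unbalanced Graphs with Small Codegrees).** Let $k=2d$, and let $Q$ be sufficiently large in terms of $d$ and $K$. Every $(k,Q)$-graph in which any two nodes of $B$ have at most $K$ common neighbors has $\sigma\le s_d$.

*Proof.* Implied constants may depend on $d$ and $K$. Give every node a uniform label $\phi$, and every node of $B$ a second uniform label $\psi$, all independently. Call $a\in A$ *good* if the $\phi$-labels of its neighbors are exactly the $k$ labels related to $\phi(a)$. For each label $\alpha$, put
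$$U_\alpha=\{b\in B:\phi(b)\sim\alpha,\ \psi(b)\ne\alpha\},\qquad R_\alpha=\{b\in B:\phi(b)\sim\alpha,\ \psi(b)=\alpha\}.$$
Consider the neighborhoods of the good nodes with label $\alpha$. Let $\mathcal H^1_\alpha$ consist of those inside $U_\alpha$, and $\mathcal H^2_\alpha$ of those with exactly one node in $U_\alpha$.

Put $\xi=(k-1)!/h^k$ and $\tau=1/h$. Conditional on $\phi(b)$ and $\psi(b)$, the expected degrees of $b$ are as follows, up to $O(1)$.

| Node | Hypergraph | Expected degree |
|---|---|---|
| $b\in U_\alpha$ | $\mathcal H^1_\alpha$ | $\xi(1-\tau)^{k-1}Q$ |
| $b\in U_\alpha$ | $\mathcal H^2_\alpha$ | $\xi\tau^{k-1}Q$ |
| $b\in R_\alpha$ | $\mathcal H^2_\alpha$ | $\xi(k-1)(1-\tau)\tau^{k-2}Q$ |

The third value is at most the first, because $k-1\le(h-1)^{k-2}$.

Each degree depends on the labels of at most $k(Q+k)$ other nodes, and each of those nodes changes it by at most $K$. By McDiarmid's inequality, the probability that some degree at $b$ is more than $Q^{2/3}$ from its conditional mean is $\exp(-\Omega(Q^{1/3}))$. This event shares variables with $O(Q^2)$ others. The Local Lemma gives a labeling in which none of these events occurs.

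For each $\alpha$, apply (T4) with $\Gamma=\xi(1-\tau)^{k-1}Q+2Q^{2/3}$. We obtain good nodes of label $\alpha$ whose neighborhoods are disjoint and cover $U_\alpha$. Let $L$ be the subgraph induced by $B$ and all these nodes, over all $\alpha$.

In $L$, a node of $A$ has exactly two edges of each of its colors. A node $b\in B$ has at most one neighbor with each label $\alpha\sim\phi(b)$, and exactly one unless $\alpha=\psi(b)$. Hence Lemma 4 applies with $y\equiv1/2$. ∎

The next proof combines three known ideas: the degree classes of [9], the count of matchings on a common node set from [15], and passage to a spread subfamily as in [16].

**Lemma 7 (Extraction).** Fix integers $g\ge1$ and $Q>k\ge2$, and let $\Delta$ be sufficiently large. Every $n$-node graph with maximum degree at most $\Delta$ and at least $16k^2n\ln\ln\Delta$ edges contains a $g$-regular graph or a $(k,Q)$-graph.

*Proof.* Put $J=\lceil3k\ln\ln\Delta\rceil$ and $T=2kJ$. The graph has at least $2Tn$ edges, so it has a bipartite subgraph of minimum degree at least $T$. Name its sides so that $|A|\ge|B|$, and delete edges until all degrees in $A$ equal $T$.

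Let $D_0=T^{10k}$ and $D_j=D_{j-1}^{1+1/(2k)}$, so that $D_J\ge\Delta$. Let $B_0$ contain the nodes of $B$ of degree at most $D_0$. For $1\le j\le J$, let $B_j$ contain those with degree in $(D_{j-1},D_j]$.

Suppose that at least half the nodes of $A$ have at least $T/2$ neighbors in $B_0$. Then $A\cup B_0$ induces a graph with average degree at least $T/4$ and maximum degree at most $T^{10k}$. As $T$ is large, (T1) gives a $g$-regular subgraph.

Otherwise, for some $j\ge1$, there are $f\ge|A|/(2J)\ge|A|/T$ nodes of $A$ with at least $k$ neighbors in $B_j$. Choose $k$ such neighbors for each. This defines a $k$-uniform multi-hypergraph on $B_j$ with $f$ edges and maximum degree at most $D_j$.

*Many matchings on one node set.* Write $P=D_{j-1}$. Since nodes of $B_j$ have degree greater than $P$, we have $|A|>P$ and $|B_j|\le T|A|/P\le T^2f/P$. Let $m=\lceil f/(2kD_j)\rceil$. Then
$$P/T\le\min\{f,kD_j\}\le f/m\le2kD_j.$$
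When $m$ disjoint edges are chosen one at a time, each step offers at least $f/2$ choices. So there are at least $(f/2)^m/m!\ge(P/(2T))^m$ matchings of size $m$. The number of their possible node sets is at most
$$\left(\frac{3|B_j|}{km}\right)^{km}\le\left(6T^2P^{1/(2k)}\right)^{km}.$$
Hence some set $X$ has a family $\mathcal F$ of perfect matchings with
$$|\mathcal F|\ge\left(\frac{P^{1/2}}{2T(6T^2)^k}\right)^m\ge T^{km}>Q^m.$$

*Regularization.* Take an inclusion-maximal set $Z$ of hyperedges that is contained in at least $Q^{-|Z|}|\mathcal F|$ members of $\mathcal F$. The empty set qualifies, and $|\mathcal F|>Q^m$ forces $|Z|<m$.

Choose uniformly a member of $\mathcal F$ containing $Z$. For $a\notin Z$, let $x_a$ be the probability that it contains $a$. Maximality gives $x_a<1/Q$. At each node of the nonempty set $X\setminus\bigcup Z$, these probabilities sum to $1$. Apply (T3) to the positive weights $Qx_a$. The incidence graph of the resulting hypergraph is a $(k,Q)$-graph. ∎

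### B. Theorem 1 (Edge Bounds at and below 2/3)

Let $d=\lceil2\kappa\rceil\le3\kappa$ and $g=2^{10d}$. Then $2s_d-1=3/(2d-1)<1/\kappa$, so $s_d<s$. By Lemma 5, $H$ has no $g$-regular subgraph.

For (a), take $k=\lceil g/c_0\rceil$ and $Q=2k$. All degrees of a $(k,Q)$-graph lie in $[k,3k]$, so by (T2) it has a $g$-regular subgraph. Thus $H$ contains no $(k,Q)$-graph. Lemma 7 gives $e(H)<16k^2n\ln\ln\Delta$, and $16k^2\le2^{C\kappa}$.

For (b), take $k=2d$ and choose $Q$ as in Lemma 6. Again $H$ contains no $(k,Q)$-graph, and Lemma 7 gives $e(H)<576\kappa^2n\ln\ln\Delta$. ∎

### C. Lemma 2 (Layered Subgraph of $G_{n,p}$)

Let $D_1=\ln D$ and $D_{j+1}=D_j^\gamma$. Let $J$ be the last index with $D_J\le\sqrt D$, so that $J=(1+o(1))\ln\ln D/\ln\gamma$. Choose disjoint sets $A,B_1,\dots,B_J$ with $|A|=\lfloor n/2\rfloor$ and $|B_j|=\lceil n/D_j\rceil$. This is possible because, for large $n$,
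$$|B_j|+\dots+|B_J|\le4n/D_j.\tag{3}$$
Put $B=\bigcup_jB_j$. Since $q/|B_j|\le qD_j/n\le p$, we may thin $G_{n,p}$ so that each pair in $A\times B_j$ is present independently with probability $q/|B_j|$. Discard all other edges.

*Sparsity.* Fix $j<J$ and let $\zeta=12\Lambda/D_{j+1}$. The probability that some set of $x\le\zeta n$ nodes in $A\cup B_1\cup\dots\cup B_j$ spans more than $\theta x$ edges is at most
$$\sum_{1\le x\le\zeta n}\left(\frac{\mathrm en}{x}\right)^x\left(\frac{\mathrm e\,xqD_j}{2\theta n}\right)^{\theta x}\le\sum_{x\ge1}\left(4(qD_j)^\theta\zeta^{\theta-1}\right)^x=O(1/D_j).$$
The last step uses $D_{j+1}^{\theta-1}=D_j^{\theta+1}$. Since $\sum_j1/D_j\to0$, a.a.s. no such set exists for any $j$.

*Edge count.* Obtain $H$ by keeping only $q$ edges from a node of $A$ to a layer $B_j$ whenever there are more. The number kept is $\min\{Z,q\}$, where $Z$ is binomial with mean $q$. We have $\min\{Z,q\}\ge Z-Z^2/(4q)$, and the right side has mean at least $q/2$. These variables are independent and bounded, so a.a.s. $e(H)\ge(1-o(1))qnJ/4$.

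*Partition.* Given $m$, let $j\in\{0,\dots,J\}$ be least with $\sum_{i>j}|B_i|\le m/\Lambda$. Set $B^+=\bigcup_{i>j}B_i$, $B^0=B_j$ and $B^-=\bigcup_{i<j}B_i$, where $B_0=\emptyset$. Properties (L1) and (L2) are immediate. If $j\le1$, (L3) is trivial. Otherwise, minimality and (3) give $3m<12\Lambda n/D_j$, and (L3) follows from sparsity at index $j-1$. ∎

### D. Proposition 2 (Superlinear Subgraphs at 2/3)

Take $H$ from Lemma 2 with $q=1$, $\theta=1.01$ and $\Lambda=300$. It has enough edges, since $5\ln201<27$. Suppose that $s=\sigma(H)<2/3$, and let $L$ be an $s$-witness.

Every node of $L$ has degree at least $3$. Indeed, at a node $u$ of smaller degree, (1) would give $\rho_u\le2(\rho_u+s-1)$, and hence $\rho_u\ge2-2s>s$.

Let $A'=A\cap V(L)$ and $m=|A'|$, so that $|V(L)|\le3m$ by Lemma 1(c). Use the partition of $B$ for this $m$. Let $f^0$ and $f^-$ count the edges of $L$ that meet $B^0$ and $B^-$, and put $f=f^0+f^-$.

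By (L2), $f^0\le m$. At most $f^-/3$ nodes of $L$ lie in $B^-$, so (L3) gives $f^-\le\theta(m+f^-/3)$. Therefore
$$f\le m+\frac{3\theta}{3-\theta}\,m<2.53\,m.\tag{4}$$

For $u\in A'$, let $w_u$ be the weight of its edges to $B^+$, and let $k_u$ be the number of its other edges in $L$. By (1),
$$\rho_u-w_u\le k_u(\rho_u-1/3).$$
We claim that
$$\rho_u+2w_u\ge1-k_u/6.\tag{5}$$
If $k_u\le1$, the preceding inequality and $\rho_u\ge1/3$ give $w_u\ge1/3$, and (5) follows. If $k=k_u\ge2$, it gives $\rho_u+w_u\ge k/(3(k-1))$, and
$$\frac{k}{3(k-1)}-\left(1-\frac k6\right)=\frac{(k-2)(k-3)}{6(k-1)}\ge0.$$

At most $f/3$ nodes of $L$ lie in $B^-\cup B^0$, so $\sum_{u\in A'}(\rho_u-w_u)\le2f/9$. By (L1), $\sum_{u\in A'}w_u\le m/300$. Summing (5) over $A'$ now gives
$$\frac{2f}9+\frac m{100}\ge m-\frac f6.$$
Thus $f\ge\frac{18}7\cdot0.99\,m>2.54\,m$, contradicting (4). ∎

### E. Proposition 3 (Quadratic Lower Bound)

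For $\kappa<43$, use Proposition 2. Otherwise, take $H$ from Lemma 2 with $q=\lfloor\kappa/43\rfloor$, $\theta=q+1$ and $\Lambda=4$. Then $\ln\gamma\le2/q$, so $e(H)\ge q^2n\ln\ln D/10$.

Suppose that $H$ has an $s$-witness with $m$ nodes in $A$. Its total edge weight is at least $m/3$, of which at most $\frac23\cdot\frac m4=\frac m6$ meets $B^+$. By (L2) and (L3), it has at most $qm+3(q+1)m\le7qm$ other edges. By (1), each has weight at most $1/\kappa$. Hence $m/6\le7qm/\kappa$, or $\kappa\le42q$, which is false. Therefore $\sigma(H)\ge s$. ∎

### F. Theorem 2 (Link Budget in $G_{n,p}$)

(a) The upper bound is Proposition 1. The largest component has $(1-o(1))n$ nodes a.a.s., and its spanning tree has $\sigma=1$ [6].

For the second assertion, rotate uniformly a maximal matching of size $\lceil k/3\rceil$ and one of size $\lfloor k/2\rfloor$ around the cycle $C_k$. This gives $\sigma(C_k)\le\lceil k/3\rceil/\lfloor k/2\rfloor$, which is below $s$ for all $k\ge k_0(s)$. When $D=n^{o(1)}$, the expected number of shorter cycles in $G_{n,p}$ is at most $k_0D^{k_0}=o(n)$. So a.a.s. every subgraph with $\sigma\ge s$ becomes a forest after $o(n)$ edge deletions.

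(b) The lower bound is Proposition 3. Each degree has second moment $O(D^2)$. Hence the expected number of edges at nodes of degree greater than $D^3$ is $O(n/D)$, and a.a.s. there are at most $n$ of them. Remove them from any subgraph with $\sigma\ge s$, and apply Theorem 1(a) with $\Delta=D^3$.

(c) Fix an integer $K>1/\varepsilon$. The expected number of pairs with at least $K$ common neighbors is at most $n^2(np^2)^K\le n^{2-2\varepsilon K}\to0$. Argue as in (b), using Theorem 1(b). ∎

### G. Lemma 3 (Weight of Small Sets)

We adapt the standard induction for the edge-isoperimetric inequality in the hypercube [17]. We may assume that $\nu(X)>0$.

For an outcome $M$ of the random matching, let $a(M)$ be the number of its edges inside $X$. Let $w(M)$ be the total $\nu$-weight of the edges inside $X$ whose ends are both covered by $M$. By (1),
$$\mathbb E\,w(M)\le\nu(X)/\kappa=\mathbb E\,a(M)/\kappa.$$
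So some outcome has $a(M)\ge1$ and $w(M)\le a(M)/\kappa$. Fix it.

Let $X_1\subseteq X$ consist of the covered nodes on the first side and the uncovered nodes on the second side. Let $X_0=X\setminus X_1$. No edge has both ends uncovered, so the edges between $X_0$ and $X_1$ are exactly the edges in $X$ with both ends covered. In particular, $1\le a(M)\le\min\{|X_0|,|X_1|\}$, and
$$\nu(X)\le\nu(X_0)+\nu(X_1)+\min\{|X_0|,|X_1|\}/\kappa.$$
Induction on $|X|$ finishes the proof, since
$$x\log_2x+y\log_2y+2\min\{x,y\}\le(x+y)\log_2(x+y).\qquad∎$$

### H. Proposition 4 (Exponential Lower Bound in Cliques)

For $\kappa<2000$, use Proposition 2 with $p=1$. Otherwise, let $t=\lfloor2^{\kappa/100}\rfloor$. Apply Lemma 2 to $K_N=G_{N,1}$ with $q=1$, $\theta=2$ and $\Lambda=4t$.

Replace each node of $B$ by $t$ copies with the same neighbors, and call the result $H'$. It has at most $N/2+o(N)\le N$ nodes and at least $tN\ln\ln N/(5\ln3)$ edges.

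Suppose that $H'$ has an $s$-witness $L$ with $m$ nodes in $A$. Then $L$ contains at most $2m$ copies. By (L1), there are at most $m/4$ copies of nodes of $B^+$, so the edges of $L$ avoiding them have total weight at least $m/6$.

For each $b\in B^-\cup B^0$ with a copy in $L$, let $X_b$ consist of its copies in $L$ and their neighbors in $L$. By (L2) and (L3),
$$\sum_b|X_b|\le2m+m+2\cdot3m=9m.$$
If $|X_b|\ge t\kappa$, then $\nu(X_b)\le t\le|X_b|/\kappa$. Otherwise Lemma 3 bounds $\nu(X_b)$. In both cases, $\nu(X_b)\le|X_b|\log_2(t\kappa)/\kappa$.

Summing over $b$ gives $m/6\le9m\log_2(t\kappa)/\kappa$. Hence
$$\kappa\le54\log_2(t\kappa)\le0.54\kappa+54\log_2\kappa,$$
which is false for $\kappa\ge2000$. Therefore $\sigma(H')\ge s$. ∎

### I. Theorem 3 (Link Budget in $G_{n,r}$)

Divide the unit square into $\lceil2/r\rceil^2\le16n/D$ equal squares. The nodes in each square form a clique. Thus the graph has $o(n)$ components, and (a) follows from a spanning forest and Proposition 1.

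For (b), let $N=\lfloor D/32\rfloor$. Split the nodes of each square into cliques of size $N$, leaving fewer than $N$ unused. At most $n/2$ nodes are unused in total. Place the graph from Proposition 4 in each clique. By Definition 1, the LoP factor of a disjoint union is the minimum over its parts, so this proves the lower bound.

Given its position, a node has a binomial degree with mean at most $\pi D$. The upper bound therefore follows as in Theorem 2(b). ∎
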